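\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\def\e{\varepsilon}
\def\te{\tilde\varepsilon}
\def\om{\omega}
\def\La{\Lambda}
\def\Z{\overline Z}
\def\us{\underline\sigma}
\def\hE{\mathbb E}
\def\hP{\mathbb P}
\def\hQ{\mathbb Q}
\def\hH{\mathbb H}
\def\hU{\mathbb U}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\cY{\mathcal Y}
\def\sL{\mathscr L}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\st}[2]{\smallskip\noindent{\bf #1)} {\it #2}}

\title{\bf On the Robustness of the Robust Optimal Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

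\begin{document}
\maketitle

\begin{abstract}
Bayraktar and Yao proved that the first time $\tau^*$ at which the upper Snell envelope meets the reward secures the value of the robust stopping problem under every prior of a non-dominated class. We determine how far this guarantee extends beyond the class. Our priors are driftless with volatility at most $1$. Our rewards are bounded, path-dependent, and satisfy their one-sided continuity condition with a linear modulus. For one such reward, $\tau^*$ loses almost the whole range of the reward under every constant volatility above the bound, however close to it. We then allow a true volatility up to $1+\e$ and consider all rules that stop only when the reward is within $\delta$ of the envelope. The minimax loss is of order $\min\{1,\e+\e^2/\delta\}$, up to constants in dimension $d\ge2$ and up to logarithmic factors for $d=1$. If the true volatility is constant, the order is $\min\{1,\e+\e^4/\delta\}$ up to logarithmic factors. Finally, let $d\ge2$ and let the volatility have no positive lower bound. Then $\tau^*$ is stable for bounded, uniformly continuous Markovian rewards that are Lipschitz in time, but not always for those that are H\"older in time of every order below one.

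\smallskip\noindent{\bf Keywords:} robust optimal stopping, volatility uncertainty, model misspecification, Snell envelope, dynamic consistency, multiscale coupling.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the performance of the robust optimal stopping time when the true law lies slightly outside the class of priors. For a class $\cP$ of laws on path space and a reward process $Y$, Bayraktar and Yao \cite{BY} give conditions under which
\begin{equation}\label{eq:guar}
 \hE_\hP[Y_{\tau^*}]\ \ge\ V:=\inf_{\hP'\in\cP}\ \sup_{\tau\in\cT}\ \hE_{\hP'}[Y_\tau],\qquad \forall\,\hP\in\cP .
\end{equation}
Here $\tau^*$ is the first time that $Y$ meets its upper Snell envelope $\Z$. Their proof approximates $\tau^*$ by the times $\tau_\delta:=\inf\{t:\Z_t\le Y_t+\delta\}$. In their main example, $\cP$ is described by a bound on the volatility. Such a bound is never known exactly, so one would like \eqref{eq:guar} to hold, with a small error, when the bound is exceeded by a small amount $\e$.

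Theorem \ref{thm:frag} shows that no such improvement is possible, even without drift and with a linear modulus of continuity for $Y$. We construct a reward that is uniformly close to $-t$ on the horizon $[0,1]$. For this reward $\tau^*$ is close to $0$ in mean under every prior. Yet $\tau^*=1$ almost surely under every constant volatility above the bound.

Our main results say how much tolerance is needed to repair this. Call a stopping time {\it $\delta$-consistent} if it never stops while $\Z>Y+\delta$. For bounded rewards with a linear one-sided modulus, Theorems \ref{thm:gen} and \ref{thm:const} identify the worst-case loss of the best $\delta$-consistent rule:
\begin{equation}\label{eq:orders}
 \min\Big\{1,\ \e+\frac{\e^2}{\delta}\Big\}\ \text{ for a general true volatility},\qquad
 \min\Big\{1,\ \e+\frac{\e^4}{\delta}\Big\}\ \text{ for a constant one}.
\end{equation}
The first order is exact up to constants if $d\ge2$. In the other cases our upper and lower bounds differ by powers of $\log(1/\e)$. Thus $\tau_{1/n}$ withstands volatility errors up to about $n^{-1/2}$ in general, and up to about $n^{-1/4}$ if the true volatility is constant. Neither exponent can be improved.

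The basic example is simple. The reward includes a small bonus, which is paid as soon as the realized variance over one window is compatible with the assumed bound. Under every prior the next window is worth waiting for. Under the true law the bonus never comes.

Two parts of \eqref{eq:orders} need more work. The first is the upper bound with exponent $4$. Coupling the true path with an admissible one, and restarting whenever they separate, only gives the exponent $2$. We correct the volatility one scale at a time instead, and postpone each correction until the error at that scale becomes statistically visible. The second is the lower bound with exponent $2$ in the one-dimensional, uniformly elliptic model. There we build a true law that uses its volatility to write an error-resistant record of its own past. A high-frequency statistic then becomes a Lipschitz function on the typical paths of that law.

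Path dependence is not the only source of the instability. Section \ref{sec:markov} treats Markovian rewards in the driftless case of the example of \cite{BY}. For $d\ge2$, Lipschitz continuity in time is the dividing line on the H\"older scale.

\medskip\noindent{\bf Relevant Literature.}
Optimal stopping under multiple priors was studied in discrete time by Riedel \cite{Riedel}. For non-dominated classes, Ekren, Touzi and Zhang \cite{ETZ} solved the problem with a cooperating controller. The adverse problem was solved in \cite{BY} and, independently, by Nutz and Zhang \cite{NZ}. Perninge \cite{Perninge} recently proved optimality of the first contact rule for degenerate path-dependent dynamics. These results evaluate the stopping time under laws inside the class.

The continuity of optimal stopping {\it values} in the underlying law is well understood; see \cite{LP,CT,BBBE}. Our question concerns a fixed rule that is run under another law. For discrete-time control, Kara and Y\"uksel \cite{KY} give conditions for, and counterexamples to, robustness in this sense. Pradhan and Y\"uksel \cite{PY} prove robustness for nondegenerate Markovian control problems. Rigby, Frey and Schl\"ogl \cite{RFS} study numerically the exercise of American options with a misspecified model. We know of no earlier bounds of the form \eqref{eq:orders}.

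Three ideas that we use come from elsewhere. The sensitivity of threshold rules to the assumed law of the offers is an old observation in search theory; see Gastwirth \cite{Gastwirth}. Martingales that move tangentially, and so have a deterministic radius, are discussed by Cox and Robinson \cite{CR} and in their references. Protecting older information more strongly is the principle behind Schulman's tree codes \cite{Schulman}.

\smallskip
Section \ref{sec:prel} fixes the setting and recalls what we need from \cite{BY}. Section \ref{sec:frag} presents the basic example, Section \ref{sec:main} the sharp bounds, and Section \ref{sec:markov} the Markovian case. All proofs are in Section \ref{sec:proofs}, apart from three technical lemmata in the Appendix.

\section{Notation and Preliminaries}\label{sec:prel}

Fix $d\in\mathbb N$ and $\us\in[0,1)$. Let $\Omega$ be the space of continuous paths $\om:[0,1]\to\mathbb R^d$ with $\om(0)=0$. Let $B$ be the canonical process, and let $\cT$ be the set of $[0,1]$-valued stopping times of its natural filtration. We write $\|\om\|_t:=\sup_{s\le t}|\om(s)|$ and $\|\om\|:=\|\om\|_1$, and
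\[
 o_{t,s}(\om):=\sup_{r\in[t,s]}|\om(r)-\om(t)| .
\]
The path $\om\otimes_t\tilde\om$ follows $\om$ up to time $t$ and the increments of $\tilde\om$ afterwards. For a function $\xi$ on $\Omega$ we set $\xi^{t,\om}(\tilde\om):=\xi(\om\otimes_t\tilde\om)$.

Let $|u|$ denote the Frobenius norm of a matrix. For $\e\ge0$ put
\[
 \hU_\e:=\{u\in\mathbb R^{d\times d}:\ u\text{ is symmetric and positive definite},\ \us\le|u|\le1+\e\}.
\]
A {\it control} is a progressively measurable process in the filtration of a $d$-dimensional Brownian motion $W$. Let $\cP_\e(t)$ be the set of laws of $\int_t^\cdot\mu\,dW$ for $\hU_\e$-valued controls $\mu$, and let $\cP_\e:=\cP_\e(0)$. Let $\cP^c_\e\subset\cP_\e$ consist of the laws of $uW$ with $u\in\hU_\e$.

The stopper's priors are $\cP:=\cP_0$, and the true law belongs to $\cP_\e$. For $\us=0$, $\cP$ is the class of \cite[Section 6]{BY} with zero drift. For $d=1$ and $\us>0$, it is the uncertain volatility model with the interval $[\us,1]$.

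\begin{definition}
A {\rm reward} is a bounded adapted RCLL process $Y$ such that, for some modulus of continuity $\rho$,
\begin{equation}\label{eq:Y}
 Y_{t_1}(\om_1)-Y_{t_2}(\om_2)\le\rho\big(t_2-t_1+\|\om_1(\cdot\wedge t_1)-\om_2(\cdot\wedge t_2)\|\big),\qquad \forall\,t_1\le t_2,\ \om_1,\om_2\in\Omega .
\end{equation}
We denote by $\cY$ the set of rewards that satisfy \eqref{eq:Y} with $\rho(r)=r$.
\end{definition}

Condition \eqref{eq:Y} is (3.1) of \cite{BY}. It allows upward jumps. For a reward $Y$ and $\delta\ge0$, set
\[
 \Z_t(\om):=\inf_{\hP\in\cP_0(t)}\ \sup_{\tau}\ \hE_\hP\big[Y^{t,\om}_\tau\big],\qquad V:=\Z_0,\qquad
 \tau_\delta:=\inf\{t:\Z_t\le Y_t+\delta\},\qquad \tau^*:=\tau_0 .
\]
The supremum runs over the $[t,1]$-valued stopping times of the path after $t$.

We use the following facts from \cite[Propositions 4.1, 4.2, 6.3 and Theorem 5.1]{BY}. The verification of the hypotheses in Proposition 6.3 there only shifts and pastes controls, so it also covers $\us>0$.

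\smallskip\noindent
({\bf F1}) $\Z$ is adapted with continuous paths, $\Z\ge Y$, $\Z_1=Y_1$, and $\tau_\delta\in\cT$.

\smallskip\noindent
({\bf F2}) For $t\le s$, \ $\Z_t(\om)=\inf_{\hP\in\cP_0(t)}\sup_\tau\hE_\hP\big[\mathbf 1_{\{\tau<s\}}Y^{t,\om}_\tau+\mathbf 1_{\{\tau\ge s\}}\Z^{t,\om}_s\big]$.

\smallskip\noindent
({\bf F3}) For $t\le s$, \ $\Z_{\tau^*\wedge t}(\om)=\inf_{\hP\in\cP_0(t)}\hE_\hP\big[(\Z_{\tau^*\wedge s})^{t,\om}\big]$. In particular, \eqref{eq:guar} holds.

\begin{lemm}\label{lem:Z}
{\rm(1)} If $Y\in\cY$, then $Y_t$ and $\Z_t$ are $1$-Lipschitz for $\|\cdot\|_t$.

\noindent{\rm(2)} If $Y\in\cY$ and $t\le s$, then $|\Z_s(\om)-\Z_t(\om)|\le7\sqrt{s-t}+o_{t,s}(\om)$.

\noindent{\rm(3)} Let $Y$ be any reward and let $\tau^*(\om)>t$. Put $X:=\om\otimes_t\int_t^\cdot\mu\,dW$ for a $\hU_0$-valued control $\mu$ on $[t,1]$. Then $\Z_{s\wedge\tau^*}(X)$, $s\in[t,1]$, is a bounded continuous submartingale in the filtration of $W$.
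\end{lemm}

By conditioning on the past of $W$, part (3) can also be applied from a stopping time of $W$ onwards.

Throughout, $\La:=\log(1/\e)$ and $\gamma:=\sqrt{2/\pi}$. The letters $c$, $C$ and $\e_0$ denote positive constants that depend only on $d$ and $\us$. The first two may change from line to line.

\section{Fragility of the Optimal Stopping Time}\label{sec:frag}

Let $\e\in(0,1]$, $m,N\in\mathbb N$ and $h:=1/m$. Divide each window $[(k-1)h,kh]$ into $N$ equal steps. Let $R_k^2$ be the sum of the squared norms of the increments of $B$ over these steps. The {\it bonus with parameters $(\e,m,N)$} is
\begin{equation}\label{eq:bonus}
 \Psi_t:=\max_{1\le k\le mt}\ \frac1{2\sqrt N}\Big(\big(1+\tfrac\e2\big)\sqrt h-R_k\Big)^+,\qquad \max\emptyset:=0 .
\end{equation}

\begin{lemm}\label{lem:bonus}
{\rm(1)} $\Psi$ is nondecreasing, $\Psi_t$ is $1$-Lipschitz for $\|\cdot\|_t$, and $0\le\Psi\le(mN)^{-1/2}$.

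\noindent{\rm(2)} For each $t\le1-h$ there is $t'\in[t,(t+2h)\wedge1]$ such that
\[
 \hE_\hP\big[\Psi_{t'}^{t,\om}\big]\ge\frac{\e}{4\sqrt{mN}},\qquad\forall\,\om\in\Omega,\ \hP\in\cP_0(t).
\]
{\rm(3)} If $\hQ$ is the law of $\int\mu\,dW$ with $1+\e\le|\mu|\le\kappa$, then $\hQ(\Psi_1>0)\le m\exp\big(-N\e^2/(6\kappa^4)\big)$.
\end{lemm}

\begin{thm}\label{thm:frag}
For every $\eta>0$ there is $Y\in\cY$ with $-t\le Y_t\le-t+\eta$ and the following properties.

\noindent{\rm(1)} $V\ge0$, and $\hE_\hP[\tau^*]\le\eta$ for every $\hP\in\cP$.

\noindent{\rm(2)} Let $\hQ$ be the law of $\int\mu\,dW$ for a bounded control with $\inf|\mu|>1$. Then $\tau^*=1$, $\hQ$-a.s., and hence $\hE_\hQ[Y_{\tau^*}]\le V-1+\eta$.
\end{thm}

\section{Sharp Bounds for Consistent Stopping Rules}\label{sec:main}

\begin{definition}
A stopping time $\tau\in\cT$ is {\rm $\delta$-consistent} for $Y$ if $\Z_\tau\le Y_\tau+\delta$ on every path. We denote the set of these stopping times by $\cT_\delta(Y)$.
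\end{definition}

A stopper who keeps the priors $\cP$ at all times, and never gives up more than $\delta$ by stopping, follows such a rule. The set $\cT_\delta(Y)$ contains $\tau_{\delta'}$ for every $\delta'\le\delta$, and its smallest element is $\tau_\delta$. We start with two guarantees for $\tau_\delta$.

\begin{prop}\label{prop:gen}
For $Y\in\cY$, $\e,\delta>0$ and $\hQ\in\cP_\e$,
\[
 V-\hE_\hQ[Y_{\tau_\delta}]\le\tfrac32\,\delta+2\e^2/\delta .
\]
\end{prop}

\begin{prop}\label{prop:const}
For $Y\in\cY$, $0<\e\le\e_0$, $\delta>0$ and $\hQ\in\cP^c_\e$,
\[
 V-\hE_\hQ[Y_{\tau_\delta}]\le\delta+C\La^2\big(\e+\e^4/\delta\big).
\]
\end{prop}

No consistent rule can do substantially better. Define the minimax loss
\[
 \sL(\e,\delta):=\sup_{Y\in\cY}\ \inf_{\tau\in\cT_\delta(Y)}\ \sup_{\hQ\in\cP_\e}\big(V-\hE_\hQ[Y_\tau]\big),
\]
and define $\sL^c(\e,\delta)$ in the same way with $\cP^c_\e$ in place of $\cP_\e$. The rule may depend on $\e$. We use the convention $1/0=\infty$.

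\begin{thm}\label{thm:gen}
Let $0<\e\le\e_0$ and $0\le\delta\le1$. Put $\La_d:=1$ for $d\ge2$ and $\La_1:=\La^2$. Then
\[
 c\min\Big\{1,\ \e+\frac{\e^2}{\La_d\,\delta}\Big\}\ \le\ \sL(\e,\delta)\ \le\ C\min\Big\{1,\ \e+\frac{\e^2}{\delta}\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:const}
Let $0<\e\le\e_0$ and $0\le\delta\le1$. In every dimension,
\[
 c\min\Big\{1,\ \e+\frac{\e^4}{\La\,\delta}\Big\}\ \le\ \sL^c(\e,\delta)\ \le\ C\min\Big\{1,\ \La^2\Big(\e+\frac{\e^4}{\delta}\Big)\Big\}.
\]
\end{thm}

The next statement, on the approximating times of \cite{BY}, follows at once from these four results.

\begin{cor}
Let $\alpha>0$ and $\e=n^{-\alpha}$. As $n\to\infty$, the quantity
$\sup_{Y\in\cY}\sup_{\hQ\in\cP_\e}\big(V-\hE_\hQ[Y_{\tau_{1/n}}]\big)$
tends to $0$ if $\alpha>1/2$ and stays bounded away from $0$ if $\alpha<1/2$. With $\cP^c_\e$ in place of $\cP_\e$, the same holds with $1/4$ in place of $1/2$.
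\end{cor}

\begin{rem}
{\rm(1)} By Proposition \ref{prop:gen}, $\tau_\e$ secures $V-4\e$ on all of $\cP_\e$. So the value of the problem is stable, and the large losses above come from insisting on consistency. Our lower bounds make no claim about rules outside $\cT_\delta(Y)$.

\noindent{\rm(2)} For a general true volatility and $d\ge2$, the worst-case loss of $\tau_\delta$ can be of order $\e$ only if $\delta\ge c\e$. For a constant one, every $\delta\in[\e^3,\e]$ gives a loss of at most $C\La^2\e$.

\noindent{\rm(3)} We do not know the correct powers of $\La$ in Theorem \ref{thm:const}, or in Theorem \ref{thm:gen} for $d=1$.
\end{rem}

\section{Example: Markovian Rewards}\label{sec:markov}

In this section $\us=0$, as in \cite[Section 6]{BY}. We take $Y_t=g(t,B_t)$ for a bounded, uniformly continuous function $g$.

\begin{thm}\label{thm:markov}
{\rm(1)} Suppose that $g(s,x)-g(t,x)\le\ell(s-t)$ for some $\ell\ge0$ and all $t\le s$, $x\in\mathbb R^d$. Then
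\[
 V-\hE_\hQ[Y_{\tau^*}]\le\ell(2\e+\e^2),\qquad\forall\,\e>0,\ \hQ\in\cP_\e .
\]
{\rm(2)} Let $d\ge2$ and $\eta>0$. There is a function $g$ with $-t\le g(t,x)\le-t+\eta$ such that
\[
 \sup_{\hP\in\cP}\hE_\hP[\tau^*]\le\eta\qquad\text{and}\qquad\sup_{\hQ\in\cP_\e}\hE_\hQ[\tau^*]=1,\quad\forall\,\e>0 .
\]
For every $\beta<1$, this $g$ is uniformly $\beta$-H\"older in $t$, and $\nabla_xg$ is bounded and uniformly $\beta$-H\"older in $x$.
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the results in Section \ref{sec:prel}}

\pf{Lemma \ref{lem:Z}}
{\bf 1)} For $Y_t$, take $t_1=t_2$ in \eqref{eq:Y}. The bound passes to $\Z_t$ because $\cP_0(t)$ does not depend on $\om$.

\smallskip\noindent{\bf 2)} Let $\zeta$ be the supremum over $[t,s]$ of the norm of the path attached at time $t$. Doob's inequality gives $\hE_\hP[\zeta]\le2\sqrt{s-t}$ for $\hP\in\cP_0(t)$. By part (1), $|\Z_s^{t,\om}-\Z_s(\om)|\le\zeta+o_{t,s}(\om)$. On $\{\tau<s\}$, \eqref{eq:Y} gives $Y^{t,\om}_\tau\le\Z^{t,\om}_s+(s-t)+2\zeta$. Now apply (F2), taking $\tau=s$ for the lower bound.

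\smallskip\noindent{\bf 3)} If the path of $W$ up to time $s$ is frozen, the restriction of $\mu$ to $[s,1]$ is again a $\hU_0$-valued control. So the conditional law of the increments of $X$ after $s$ belongs to $\cP_0(s)$. The submartingale inequality now follows from (F3). \qed

\subsection{Proofs of the results in Section \ref{sec:frag}}

\pf{Lemma \ref{lem:bonus}}
Part (1) holds because $R_k$ is $2\sqrt N$-Lipschitz. For (2), let $t'=kh$ be the end of the first window that starts at or after $t$. Then $\hE_\hP[R_k]\le\hE_\hP[R_k^2]^{1/2}\le\sqrt h$, which gives the claim. Part (3) is Lemma \ref{lem:tail} and a union bound. \qed

\pf{Theorem \ref{thm:frag}}
Let $\Psi^n$ be the bonus with parameters $(1/n,16^n,n^4)$. Choose $n_0\ge15$ with $2^{1-n_0}\le\eta$, and put
\[
 Y_t:=-t+\sum_{n\ge n_0}2^{-n}\Psi^n_t .
\]
By Lemma \ref{lem:bonus}\,(1), $Y\in\cY$ and $-t\le Y_t\le-t+\eta$. Since $V\ge Y_0=0$, part (1) follows from \eqref{eq:guar}.

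Suppose that $\Psi^n_1(\om)=0$ for some $n\ge n_0$, and let $t\le1-16^{-n}$. Consider waiting until the time $t'$ of Lemma \ref{lem:bonus}\,(2). The other bonuses cannot decrease, so
\[
 \Z_t(\om)-Y_t(\om)\ge\frac{8^{-n}}{4n^3}-2\cdot16^{-n}>0 .
\]
Thus $\tau^*\ge1-16^{-n}$ on $\{\Psi^n_1=0\}$. If $1+\e\le|\mu|\le\kappa$ and $n\ge1/\e$, Lemma \ref{lem:bonus}\,(3) gives $\hQ(\Psi^n_1>0)\le16^ne^{-n^2/(6\kappa^4)}$. This tends to $0$, which proves (2). \qed

\subsection{Proofs of the results in Section \ref{sec:main}}

\pf{Proposition \ref{prop:gen}}
Let $\hQ$ be the law of $X=\int\mu\,dW$, and put $\tau:=\tau_\delta(X)$. The control $\mu':=\mu/(1\vee|\mu|)$ is $\hU_0$-valued, and $|\mu-\mu'|\le\e$. Put $D:=\int(\mu-\mu')\,dW$ and $\nu_0:=0$, and define
\[
 \nu_{i+1}:=\tau\wedge\inf\{t>\nu_i:|D_t-D_{\nu_i}|=\delta/2\},\qquad X^i_t:=X_t-(D_{t\vee\nu_i}-D_{\nu_i}).
\]
The process $X^i$ agrees with $X$ up to $\nu_i$ and has volatility $\mu'$ afterwards. For $t<\nu_{i+1}$ we have $(\Z_t-Y_t)(X)>\delta$ and $\|X^i-X\|_t\le\delta/2$. Hence $(\Z_t-Y_t)(X^i)>0$, and so $\tau^*(X^i)\ge\nu_{i+1}$. Put $\Delta_i:=|D_{\nu_{i+1}}-D_{\nu_i}|$. Lemma \ref{lem:Z}\,(1) and (3) give
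\[
 \hE\big[\Z_{\nu_{i+1}}(X)\big]\ge\hE\big[\Z_{\nu_{i+1}}(X^i)\big]-\hE[\Delta_i]\ge\hE\big[\Z_{\nu_i}(X)\big]-\hE[\Delta_i].
\]
On each path $\nu_i=\tau$ for large $i$, and every nonzero $\Delta_i$, except possibly the last, equals $\delta/2$. Therefore
\[
 V-\hE\big[\Z_\tau(X)\big]\le\hE\sum_i\Delta_i\le\frac\delta2+\frac2\delta\,\hE\sum_i\Delta_i^2\le\frac\delta2+\frac{2\e^2}\delta .
\]
Finally, $Y_\tau\ge\Z_\tau-\delta$ by right-continuity. \qed

\pf{Proposition \ref{prop:const}}
The measure $\hQ$ is the law of $(1+\e')uW$ for some $u\in\hU_0$ and $\e'\in[0,\e]$. Put $\tau:=\tau_\delta$. We may assume that $\tau>0$.

\st{1}{We introduce laws with the true volatility at fine scales and an admissible volatility at coarse scales.}
On a window of length $h$, let $\Pi_nW$ be the piecewise linear interpolation of $W$ over $n$ equal steps. Let $\hH_{h,n}$ be the law of
\[
 u\,\Pi_nW+(1+\e')\,u\,(W-\Pi_nW).
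\]
Two independent pieces with law $\hH_{h,n}$ concatenate to a path with law $\hH_{2h,2n}$. Let $N_0=\lfloor c_0\e^{-2}\La^{-1}\rfloor$ and $C_0\ge1$ be as in Lemma \ref{lem:hyb}. For $h\in\{2^{-j}:j\ge0\}$ set
\[
 N(h):=N_0\wedge h^{-1},\qquad \hH_h:=\hH_{h,N(h)},\qquad \theta_h:=\frac14\wedge\frac{C_0\e\La}{\sqrt h},\qquad w_h:=\e\sqrt{h\La/N(h)} .
\]
Note that $\theta_h\ge\e$ and $w_h\ge c\,\e^2\sqrt h$. By Lemma \ref{lem:hyb}\,(2), for every bounded function $f$ of one window,
\begin{equation}\label{eq:cm}
 \big|\hE_{\hH_h}[f]-\hE_\hQ[f]\big|\le\theta_h\,\hE_\hQ|f|+\e^2\sup|f| .
\end{equation}
By building the paths from the same $W$, we obtain two couplings. The laws $\hH_h$ and $\hQ$ are coupled at mean uniform distance at most $2\e\sqrt h$. By Lemma \ref{lem:hyb}\,(1), the laws $\hH_{2h,2N(h)}$ and $\hH_{2h}$ are coupled at mean uniform distance at most $Cw_h$.

For $t\le1-h$, continue $\om$ from time $t$ by the law indicated, and define
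\begin{gather*}
 p_h(t,\om):=\hQ(\tau\le t+h),\qquad \Phi_h(t,\om):=\hE_\hQ\big[\Z_{t+h}-\Z_{(\tau\vee t)\wedge(t+h)}\big],\\
 G_h(t,\om):=\hE_{\hH_h}\big[\Z_{t+h}\big]-\Z_t(\om)-\Phi_h(t,\om).
\end{gather*}
Lemma \ref{lem:Z}\,(2) with the strong Markov property gives the first of the following bounds. The first coupling gives the second.
\begin{equation}\label{eq:Phi}
 |\Phi_h|\le C\sqrt h\,p_h,\qquad\text{and}\qquad |G_h(t,\om)|\le2\e\sqrt h\quad\text{if }\tau(\om)\le t .
\end{equation}
We will find numbers $e_h,k_h\ge0$ such that
\begin{equation}\label{eq:ind}
 G_h(t,\om)\ge-e_h-k_h\,p_h(t,\om)\qquad\text{whenever }t\le1-h\text{ and }\tau(\om)>t .
\end{equation}

\st{2}{We prove \eqref{eq:ind} at a small scale.}
Let $h=h_0$ be the largest dyadic number with $\sqrt{h_0}\le\e\wedge\delta/(C_1\e^2\La)$. Then $N(h_0)=N_0$. Put
\[
 X':=uW,\qquad X'':=X'+\e'u(W-\Pi_{N_0}W),
\]
so that $X''$ has law $\hH_h$. If $C_1$ is large, Lemma \ref{lem:hyb}\,(1) shows that $\|X''-X'\|\le\delta/2$ outside an event of probability $\e^2$. Outside this event, $\tau^*(\om\otimes_tX')\le t+h$ implies $\tau(\om\otimes_tX'')\le t+h$. By \eqref{eq:cm}, the event $\{\tau^*(\om\otimes_tX')\le t+h\}$ therefore has probability at most $\frac54p_h+2\e^2$.

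Use Lemma \ref{lem:Z}\,(3) up to $\tau^*$ and Lemma \ref{lem:Z}\,(2) after it. This gives
\[
 \hE\big[\Z_{t+h}(\om\otimes_tX')\big]\ge\Z_t(\om)-C\sqrt h\,(p_h+\e^2).
\]
Replacing $X'$ by $X''$ costs at most $Cw_h$. In view of \eqref{eq:Phi}, we obtain \eqref{eq:ind} with $e_{h_0}=Cw_{h_0}$ and $k_{h_0}=C\sqrt{h_0}$.

\st{3}{We pass from $h$ to $2h$.}
Let $\tau(\om)>t$. Write $G',\Phi',p'$ for $G_h,\Phi_h,p_h$ at time $t+h$, regarded as functions of the path on the first window. Then $\Phi_{2h}=\Phi_h+\hE_\hQ[\Phi']$ and $p_{2h}=\hE_\hQ[p']$. Under $\hH_{2h,2N(h)}$, the mean of $\Z_{t+2h}-\Z_t$ equals $G_h+\Phi_h+\hE_{\hH_h}[G'+\Phi']$. The second coupling thus yields
\[
 G_{2h}\ge G_h+\hE_{\hH_h}[G']+\big(\hE_{\hH_h}[\Phi']-\hE_\hQ[\Phi']\big)-Cw_h .
\]
By \eqref{eq:Phi} and \eqref{eq:ind}, $G'\ge-e_h-f$, where
\[
 f:=k_h\,p'\,\mathbf 1_{\{\tau>t+h\}}+2\e\sqrt h\,\mathbf 1_{\{\tau\le t+h\}},\qquad \hE_\hQ[f]=k_h(p_{2h}-p_h)+2\e\sqrt h\,p_h .
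\]
Apply \eqref{eq:cm} to $f$ and to $\Phi'$, and use \eqref{eq:ind} for $G_h$. We obtain \eqref{eq:ind} at scale $2h$ with
\[
 k_{2h}=(1+\theta_h)k_h+C\theta_h\sqrt h,\qquad e_{2h}=2e_h+C\e^2\big(k_h+\sqrt h\big)+Cw_h .
\]

\st{4}{We solve the recursions.}
Since $1+\theta_h\le5/4<\sqrt2$, we have $k_h\le C\sqrt h$ at every scale. In particular, $k_h\le C\e\La$ at the first scale $h\ge\e^2\La^2$. At most $C\La$ scales lie above it. On these scales $\sum\theta_h\le C$ and $\theta_h\sqrt h\le C\e\La$. Hence $k_1\le C\e\La^2$.

The bound on $k_h$ also gives $e_{2h}\le2e_h+Cw_h$, so $e_1\le C\sum_{h\ge h_0}w_h/h$. If $h\le1/N_0$, then $w_h/h\le C\e^2\La/\sqrt h$. On the remaining scales, of which there are at most $C\La$, we have $w_h/h=\e\sqrt\La$. Therefore
\[
 e_1\le C\e^2\La/\sqrt{h_0}+C\e\La^{3/2}\le C\La^2\big(\e+\e^4/\delta\big).
\]
At $t=0$ we have $G_1=\hE_\hQ[\Z_\tau]-V+\hE_{\hH_1}[\Z_1]-\hE_\hQ[\Z_1]$. So $V-\hE_\hQ[Y_\tau]\le\delta+e_1+k_1+2\e$. \qed

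\pf{Theorems \ref{thm:gen} and \ref{thm:const}}

\st{1}{The upper bounds.}
The rule $\tau_{\delta\wedge\e}$ is $\delta$-consistent. Its loss is at most $C$ by Lemma \ref{lem:Z}\,(2). For $\delta>0$, apply Propositions \ref{prop:gen} and \ref{prop:const} with $\delta\wedge\e$ in place of $\delta$.

\st{2}{We show that $\sL\ge\sL^c\ge\gamma\e$.}
Let $M$ be a real continuous martingale with $M_0=0$ and $\langle M\rangle_s\le s$. Writing it as a time change of a Brownian motion, we get
\begin{equation}\label{eq:abs}
 \hE|M_s|\le\gamma\sqrt s .
\end{equation}
Take $Y_t:=-R-2$ for $t<1$ and $Y_1:=-(|B^1_1|\wedge R)$, where $B^1$ is the first coordinate. Then $Y\in\cY$, the only $\delta$-consistent rule is $\tau=1$, and $V\ge-\gamma$. Let $R\to\infty$, and let $u\in\hU_\e$ tend to $\mathrm{diag}(1+\e,0,\dots,0)$. Then $\hE_\hQ[Y_1]\to-(1+\e)\gamma$, and the claim follows.

\st{3}{We derive lower bounds from the bonus \eqref{eq:bonus}.}
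Let $N\in\mathbb N$ and $\te:=\e/\sqrt N$. Our aim is a loss of at least $c\min\{1,\te^2/\delta\}$. If $\delta>\te/32$, Step 2 provides it. Otherwise put
\[
 \delta':=\delta\vee\frac{\te^2}{32},\qquad m:=\Big\lfloor\Big(\frac{\te}{16\delta'}\Big)^2\Big\rfloor,\qquad a:=\frac{\te}{4\sqrt m},\qquad\lambda:=\frac{am}4 .
\]
Then $4\le m\le4/\te^2$, $a\ge4\delta'$ and $\te^2/(512\delta')\le\lambda\le1/8$. Let $\Psi$ have parameters $(\e,m,N)$, and set $Y_t:=\Psi_t-\lambda t$. Then $Y\in\cY$ and $V\ge0$.

On $\{\Psi_1=0\}$, Lemma \ref{lem:bonus}\,(2) gives
\[
 \Z_t-Y_t\ge a-2\lambda/m=a/2>\delta,\qquad\forall\,t\le1-1/m .
\]
So every $\tau\in\cT_\delta(Y)$ satisfies $Y_\tau\le-3\lambda/4$ on this event. Elsewhere $Y_\tau\le(mN)^{-1/2}\le4\lambda/\e$. Consequently,
\begin{equation}\label{eq:crit}
 \hQ(\Psi_1>0)\le\e/20\quad\Longrightarrow\quad V-\hE_\hQ[Y_\tau]\ge\lambda/2\ge c\min\{1,\te^2/\delta\}.
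\end{equation}

If $d\ge2$, take $N=1$ and use a control from Lemma \ref{lem:tang} on each window. This gives $\hQ\in\cP_\e$ for which $\hQ(\Psi_1>0)$ is as small as we wish. With Step 2, this proves Theorem \ref{thm:gen} for $d\ge2$.

For Theorem \ref{thm:const}, take $N=\lceil600\,\e^{-2}\La\rceil$ and let $\hQ$ be the law of $(1+\e)W/\sqrt d$. By Lemma \ref{lem:bonus}\,(3) with $\kappa=2$,
\[
 \hQ(\Psi_1>0)\le4N\e^{-2}e^{-N\e^2/96}\le\e/20
\]
for small $\e$. Since $\te^2\ge c\,\e^4/\La$, the lower bound follows from \eqref{eq:crit} and Step 2.

\st{4}{It remains to prove the lower bound of Theorem \ref{thm:gen} for $d=1$. We use a score that drifts up under every prior and down under the true law. The score is far from being $1$-Lipschitz on $\Omega$. However, the true law announces it through the volatility, which makes it nearly so on typical paths.}

By Step 2 we may assume that $\delta\le\e/256$. The symbols $m$, $h$ and $a$ are now given new values.

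\st{4a}{Construction of the true law.}
Let $h=2^{-J-1}$ be the smallest dyadic number with $\sqrt h\ge(128\delta/\e)\vee\e^2$. Then $1\le J\le C\La$. Put
\[
 m:=2^J=\frac1{2h},\qquad a:=\frac{\gamma\e\sqrt h}2,\qquad b:=\frac a2,\qquad q:=\lceil C_2\La\rceil,
\]
where $C_2$ is a large constant. Note that $b/20>\delta$.

Let $\nu(i)$ be the exponent of $2$ in the integer $i$. Divide $[0,1]$ into rounds $[t_{i-1},t_i]$, $i=1,\dots,m$. Round $i$ consists of a {\it scoring interval} of length $h$, followed by a {\it message} of length $2^{\nu(i)+1}h/(J+2)$. The lengths add up to $1$ because $\sum_{i\le m}2^{\nu(i)}=m(J+2)/2$.

Let $\Delta_i$ be the increment of the path over the $i$-th scoring interval. Define
\[
 \xi_i:=\big(1+\tfrac\e2\big)\gamma\sqrt h-|\Delta_i|,\qquad S_i:=\sum_{l\le i}\xi_l,\qquad M_i:=b\lfloor S_i/b\rfloor .
\]
Message $i$ is divided into $q$ equal slots, one for each binary digit of $M_i/b$ modulo $2^q$. Each slot is divided into $q$ equal steps. The step length satisfies $s_i\ge c\,2^{\nu(i)}h/\La^3$.

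Under $\hQ$, the volatility is $1+\e$ on the scoring intervals. In a slot it is $\sigma_0:=(1+\us)/2$ if the digit is $0$, and $1$ if the digit is $1$. Then $\hQ\in\cP_\e$. Under $\hQ$ the $\xi_i$ are i.i.d.\ with mean $-a$.

\st{4b}{The announced score is Lipschitz on typical paths.}
Consider the following properties of a path.

\smallskip\noindent
(K1) In each slot of each message $i$, the statistic $\big((qs_i)^{-1}\sum(\text{step increment})^2\big)^{1/2}$ is within $(1-\sigma_0)/4$ of the volatility prescribed by the digit.

\smallskip\noindent
(K2) $|S_i-S_l+(i-l)a|\le C\sqrt{(i-l)h\La}$ for all $0\le l<i\le m$.

\smallskip\noindent
(K3) $o_{t_l,t_i}\ge c\sqrt{(i-l)h/\La}$ for all $0\le l<i\le m$.

\smallskip
Since $m\le\e^{-4}$, these are at most $C\e^{-8}$ conditions. For suitable constants, each fails with $\hQ$-probability at most $\e^{20}$. For (K1) and (K2) this is Gaussian concentration. For (K3), use a time change and the bound $2e^{-v/r^2}$ for the probability that a Brownian motion stays in $[-r,r]$ up to time $v$. By inner regularity, there is a compact set $K$ of paths satisfying (K1)--(K3) with $\hQ(K^c)\le\e^{10}$. We claim that
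\begin{equation}\label{eq:lip}
 |M_i(\om)-M_i(\om')|\le C\La^2\|\om-\om'\|_{t_i},\qquad\forall\,\om,\om'\in K,\ 0\le i\le m .
\end{equation}

By (K2), $|M_l/b|\le C\e^{-4}$ on $K$. So for large $C_2$, the $q$ digits of message $l$ determine $M_l$. The statistic in (K1) for message $l$ is $2/\sqrt{s_l}$-Lipschitz. Hence, with $r_j:=c_1\sqrt{2^jh}\,\La^{-3/2}$ and $c_1$ small,
\[
 \nu(l)\ge j\ \text{ and }\ \|\om-\om'\|_{t_l}<r_j\quad\Longrightarrow\quad M_l(\om)=M_l(\om').
\]
Let $j\ge0$ be minimal with $\|\om-\om'\|_{t_i}<r_j$, and let $l\ge0$ be the largest multiple of $2^j$ with $l\le i$. Then $M_l(\om)=M_l(\om')$. If $j=0$, then $l=i$ and we are done. Otherwise $\|\om-\om'\|_{t_i}\ge r_{j-1}$, and (K2) gives
\[
 |M_i(\om)-M_i(\om')|\le C\sqrt{2^jh\La}+2b\le C\La^2r_{j-1}.
\]
This proves \eqref{eq:lip}.

\st{4c}{Construction of the reward.}
Let $L:=a/h+C_3\La^2$, where $C_3$ is large. For $\om\in\Omega$ define
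\begin{gather*}
 D_i(\om):=\min_{\om'\in K}\|\om-\om'\|_{t_i},\qquad \widetilde M_i(\om):=\inf_{\om'\in K}\big\{M_i(\om')+L\|\om-\om'\|_{t_i}\big\},\\
 U_i:=\widetilde M_i+7LD_i+Lb\,\mathbf 1_{\{i=m\}},\qquad
 \widehat Y_t:=\max_{l:\,t_l\le t}\big\{U_l-L(t-t_l)-L\,o_{t_l,t}\big\}.
\end{gather*}
By \eqref{eq:lip}, $\widetilde M_i$ is an $L$-Lipschitz extension of $M_i|_K$; this is McShane's extension. So $U_i$ is $8L$-Lipschitz. Also, $o_{t_l,t}$ is a $2$-Lipschitz function of the path stopped at $t$. It follows that $\widehat Y/(10L)$ is adapted, RCLL, and satisfies \eqref{eq:Y} with $\rho(r)=r$.

Let $\om\in K$ and $t\in[t_i,t_{i+1})$, and put $x:=o_{t_i,t}(\om)$. For $l<i$, (K2) and (K3) give
\[
 M_l-M_i\le\frac ah(t-t_l)+C\La\,o_{t_l,t},
\]
and clearly $x\le2o_{t_l,t}$. For large $C_3$ we conclude that
\begin{equation}\label{eq:onK}
 \widehat Y_t(\om)\le M_i(\om)-x,\qquad\text{and in the same way}\qquad \widehat Y_1(\om)\le M_m(\om)+Lb .
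\end{equation}

\st{4d}{On $K$, waiting is better than stopping under every prior.}
Keep $\om,t,i,x$ as above, and let $\tilde\om$ be any continuation of $\om$ after $t$. Let $k$ be the first index larger than $i$ with $D_k(\tilde\om)>b$, and let $k=m$ if there is none. Then $t_k$ is a stopping time.

Put $D:=D_k(\tilde\om)$. Let $\om',\om''\in K$ attain $D_{k-1}(\tilde\om)$ and $D_k(\tilde\om)$ respectively. We have $D_{k-1}(\tilde\om)\le b\wedge D$, and each $\xi_l$ is $2$-Lipschitz. Together with \eqref{eq:lip}, this gives
\begin{align*}
 \widetilde M_k(\tilde\om)&\ge M_k(\om'')-LD,\\
 M_k(\om'')&\ge M_{k-1}(\om'')+\xi_k(\tilde\om)-2D-b,\\
 M_{k-1}(\om'')&\ge M_{k-1}(\om')-2LD,\\
 M_{k-1}(\om')&\ge M_i(\om')+\textstyle\sum_{i<l<k}\big(\xi_l(\tilde\om)-2b\big)-b,\\
 M_i(\om')&\ge M_i(\om)-LD .
\end{align*}
Add these inequalities. Since $2b=a$, and since either $D>b$ or $k=m$, we obtain
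\[
 \widehat Y_{t_k}(\tilde\om)\ge U_k(\tilde\om)\ge M_i(\om)+\sum_{i<l\le k}\big(\xi_l(\tilde\om)-a\big)+Lb .
\]
Let $\hP\in\cP_0(t)$. We have $\xi_l-a=\gamma\sqrt h-|\Delta_l|$. By \eqref{eq:abs}, the term $l=i+1$ has mean at least $-x$. Each later term has nonnegative conditional mean given the path up to $t_{l-1}$, and this path decides whether $l\le k$. By \eqref{eq:onK},
\begin{equation}\label{eq:wait}
 \hE_\hP\big[\widehat Y^{t,\om}_{t_k}\big]\ge M_i(\om)-x+Lb\ge\widehat Y_t(\om)+Lb .
\end{equation}

\st{4e}{Conclusion.}
The set $K$ contains a path of norm at most $C$, and $U_l\le CL$ on $K$ by (K2). Hence
\begin{equation}\label{eq:growth}
 \widehat Y_t(\om)/(10L)\le C(1+\|\om\|),\qquad\forall\,(t,\om)\in[0,1]\times\Omega .
\end{equation}
Let $Y\in\cY$ be the truncation of $\widehat Y/(10L)$ to $[-R,R]$. For large $R$ the truncation changes nothing on $K$. By \eqref{eq:growth} and Doob's inequality, the amount by which it can lower the expectation in \eqref{eq:wait} tends to $0$ as $R\to\infty$, uniformly in $\hP$, $t$ and $\om\in K$. We can thus fix $R$ so that
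\[
 \Z_t-Y_t\ge b/10-\e^5\ge b/20>\delta\qquad\text{on }[0,1)\times K .
\]
Since $Y_0=0$, this gives $V\ge b/10-\e^5$.

Every $\tau\in\cT_\delta(Y)$ equals $1$ on $K$, and there $Y_1\le S_m/(10L)+b/10$ by \eqref{eq:onK}. By \eqref{eq:growth} and the Cauchy--Schwarz inequality, the set $K^c$ contributes at most $C\e^5$ to each of $\hE_\hQ[Y_\tau]$ and $\hE_\hQ|S_m|/L$. As $\hE_\hQ[S_m]=-a/(2h)$, we arrive at
\[
 V-\hE_\hQ[Y_\tau]\ge\frac{a/h}{20\,(a/h+C_3\La^2)}-C\e^5 .
\]
The choice of $h$ gives $a/h\ge c\min\{\e^2/\delta,1/\e\}\ge c\e$. So for small $\e$ the right-hand side is at least $c\min\{1,\e^2/(\La^2\delta)\}$. \qed

\subsection{Proofs of the results in Section \ref{sec:markov}}

\pf{Theorem \ref{thm:markov}}
We have $\Z_t=v(t,B_t)$ for a function $v$. The arguments for Lemma \ref{lem:Z}\,(1) and (2) show that $v$ is uniformly continuous.

\st{1}{We prove the first part by slowing down the true path.}
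Let $t\le s$. A control started at $t$ can be shifted so that it starts at $s$, and then cut off at time $1$. Shifting the stopping times back shows that
\begin{equation}\label{eq:vt}
 v(s,x)\le v(t,x)+\ell(s-t).
\end{equation}
Let $\hQ$ be the law of $X=\int\mu\,dW$, and put $\vartheta:=(1+\e)^2$. Fix $\delta\in(0,1)$ and $h>0$. Set $\bar\tau:=\tau_\delta(X)\wedge(1-\delta)$ and $\nu_i:=ih\wedge\bar\tau$.

On $\{\nu_i<\bar\tau\}$, consider the path that follows $X$ up to $\nu_i$ and takes the value $X_{\nu_i+r}$ at time $\nu_i+\vartheta r$. After $\nu_i$ it is driven by a rescaled Brownian motion, with the $\hU_0$-valued volatility $\mu/(1+\e)$. For small $h$, uniform continuity shows that it stays in $\{v>g\}$ up to the time $\nu_i+\vartheta(\nu_{i+1}-\nu_i)$, and that this time is less than $1$. Lemma \ref{lem:Z}\,(3) and \eqref{eq:vt} give
\[
 \hE\big[v(\nu_i,X_{\nu_i})\big]\le\hE\big[v(\nu_{i+1},X_{\nu_{i+1}})\big]+\ell(\vartheta-1)\,\hE[\nu_{i+1}-\nu_i].
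\]
Sum over $i$ and let $\delta\downarrow0$. Since $v$ and $g$ are continuous, $\bar\tau\uparrow\tau^*(X)$, and (1) follows.

\st{2}{We build a smooth Markovian bonus for a given $\e\in(0,1]$.}
Let $h$ be small. Put $r:=\sqrt h$, $w:=\e h/16$, $\Theta:=C_4h\log(1/h)$ and $s_k:=k\Theta$ for $k\ge1$. Let $\varrho(x)$ be the distance from $x$ to the lattice $8r\mathbb Z^d$. Choose smooth $[0,1]$-valued functions $\phi_0,\phi_1$, depending on $h$ only through $x/r$, such that
\begin{align*}
 \phi_0&=0\ \text{ on }\{\varrho\le\e r/16\},&\phi_0&=1\ \text{ on }\{\varrho\ge\e r/8\},\\
 \phi_1&=1\ \text{ on }\{\varrho\le(1+\e/4)r\},&\phi_1&=0\ \text{ on }\{\varrho\ge(1+\e/2)r\}.
\end{align*}
Let $\chi$ be a smooth $[0,1]$-valued function supported in $(-1,1)$, with $\chi(0)=1$. Put
\[
 f(t,x):=\sum_{k\ge1}\Big[\chi\Big(\frac{t-s_k}w\Big)\phi_0(x)+\chi\Big(\frac{t-s_k-h}w\Big)\phi_1(x)\Big].
\]
Then $0\le f\le1$. Taking $\phi_0,\phi_1$ periodic, we also have $h|\partial_tf|+\sqrt h\,|\nabla f|+h|D^2f|\le C(\e)$.

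Start from any $(t,x)$ with $t\le1-2\Theta$. Stop at the next $s_k$ if $\varrho\ge\e r/8$ at that time, and at $s_k+h$ otherwise. This takes time at most $2\Theta$. By Chebyshev's inequality, under every prior the mean of $f$ at this stopping time is at least
\[
 p(\e):=1-(1+\e/8)^{-2}>0 .
\]

On the other hand, there is $\hQ\in\cP_\e$ under which $f(t,B_t)$ vanishes for all $t$ with probability at least $1-2h$. We say that a coordinate is {\it frozen} when it has a very small positive volatility. The control has three phases in each period.
\begin{itemize}
\item Up to time $s_k+w$, the path is frozen next to a lattice point.
\item On $[s_k+w,s_k+h-w]$, it uses a control from Lemma \ref{lem:tang}. The displacement is close to $(1+\e)\sqrt{h-2w}$, which lies in $[(1+3\e/4)r,\,2r]$. The path is then frozen until $s_k+h+w$.
\item Afterwards each coordinate has volatility $1/\sqrt d$ until it hits $8r\mathbb Z$, and is then frozen.
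\end{itemize}
For large $C_4$, the last phase ends before $s_{k+1}-w$ except with probability $h^2$. There are at most $1/h$ periods. With $h$ fixed, the errors due to freezing and to Lemma \ref{lem:tang} can be made arbitrarily small in probability. If all phases succeed, then $f$ vanishes along the path.

\st{3}{We superpose these bonuses.}
Let $f_n,\Theta_n,p_n,\hQ_n$ correspond to $\e=1/n$ and $h=h_n$. Put
\[
 a_n:=h_n\log^2(1/h_n),\qquad g(t,x):=-t+\sum_{n\ge1}a_nf_n(t,x).
\]
By It\^o's formula, the drift of $-t+\sum_{k<n}a_kf_k(t,B_t)$ is bounded under all priors by a constant $A_n$ that does not depend on $h_n$. Choose $h_n\downarrow0$ inductively, so fast that
\[
 2A_n\Theta_n\le\frac{p_na_n}4,\qquad\sum_{k>n}a_k\le\frac{p_na_n}4,\qquad\sum_ka_k\le\eta,\qquad C(1/n)\,h_n^{1/n}\log^2(1/h_n)\le2^{-n}.
\]
By interpolation, the $\beta$-H\"older norms of $a_nf_n$ in $t$ and of $a_n\nabla f_n$ in $x$ are at most a constant times $C(1/n)\,h_n^{(1-\beta)/2}\log^2(1/h_n)$. This is summable for every $\beta<1$, so $g$ has the stated regularity.

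Suppose that $f_n(t,x)=0$ and $t\le1-2\Theta_n$. The stopping time of Step 2 gives
\[
 v(t,x)-g(t,x)\ge p_na_n-2A_n\Theta_n-\sum_{k>n}a_k>0 .
\]
Hence $\hQ_n(\tau^*\ge1-2\Theta_n)\ge1-2h_n$. Since $\hQ_n\in\cP_\e$ for $n\ge1/\e$, we get $\sup_{\hQ\in\cP_\e}\hE_\hQ[\tau^*]=1$. The bound under $\cP$ follows from \eqref{eq:guar} and $V\ge0$. \qed

\appendix
\section{Appendix: Technical Lemmata}

\begin{lemm}\label{lem:tail}
Let $1+\e\le|\mu|\le\kappa$. Let $\Delta_1,\dots,\Delta_N$ be the increments of $\int\mu\,dW$ over consecutive steps of length $s$. Then the event $\sum_i|\Delta_i|^2\le(1+\e/2)^2Ns$ has probability at most $\exp\big(-N\e^2/(6\kappa^4)\big)$.
\end{lemm}

\noindent{\bf Proof:}
Given the past, $\zeta_i:=|\Delta_i|^2/s$ has mean at least $(1+\e)^2$. By It\^o's formula its second moment is at most $3\kappa^4$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $e^{-\lambda\zeta_i}$ is at most $\exp\big(-\lambda(1+\e)^2+\frac32\lambda^2\kappa^4\big)$. We have $(1+\e)^2-(1+\e/2)^2\ge\e$. Markov's inequality with $\lambda=\e/(3\kappa^4)$ gives the claim. \qed

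\begin{lemm}\label{lem:tang}
Let $d\ge2$, $\e\in[0,1]$ and $s>0$. There are $\hU_\e$-valued controls $\mu^n$ such that $\big|\int_0^s\mu^n\,dW\big|\to(1+\e)\sqrt s$ in probability.
\end{lemm}

\noindent{\bf Proof:}
Divide $[0,s]$ into $n$ equal steps. Let $x_i$ be the position at the start of step $i$, and let $\Delta_i$ be the increment over that step. Choose measurably a unit vector $e\perp x_i$. On step $i$ use the volatility
\[
 u:=(1+\e)\,\frac{ee^\top+I/n}{|ee^\top+I/n|}.
\]
Then $|u|=1+\e$ and $|ux_i|\le2|x_i|/n$. The final squared radius is $\sum|\Delta_i|^2+2\sum x_i\cdot\Delta_i$. The first sum has mean $(1+\e)^2s$ and variance $O(1/n)$. The second is a martingale sum with second moment $O(1/n^2)$. \qed

\begin{lemm}\label{lem:hyb}
There are $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $0\le\e'\le\e\le\e_0$, $u\in\hU_0$, $N_0:=\lfloor c_0\e^{-2}\La^{-1}\rfloor$ and $1\le n\le2N_0$. On a window of length $h$, let $\Pi_n$, $\hH_{h,n}$ and $\hQ$ be as in the proof of Proposition \ref{prop:const}.

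\noindent{\rm(1)} $\|u(W-\Pi_nW)\|$ is at most $C\sqrt{h\La/n}$ in mean, and also outside an event of probability $\e^2$.

\noindent{\rm(2)} For every bounded measurable $f$,
\[
 \big|\hE_{\hH_{h,n}}[f]-\hE_\hQ[f]\big|\le\big(\tfrac14\wedge C_0\e\La\sqrt n\big)\,\hE_\hQ|f|+\e^2\sup|f| .
\]
\end{lemm}

\noindent{\bf Proof:}
{\bf 1)} The coordinates of $W-\Pi_nW$ consist of $nd$ Brownian bridges of length $h/n$. Each exceeds $y\sqrt{h/n}$ in absolute value with probability at most $2e^{-2y^2}$. Since $\log(nd)\le C\La$, a union bound gives both claims.

\smallskip\noindent{\bf 2)} Apply $u^{-1}$ to the path. Under both laws the bridges have the same distribution. They are independent of the vector $z\in\mathbb R^{nd}$ of increments divided by $\sqrt{h/n}$. This vector is standard Gaussian under $\hH_{h,n}$, and $1+\e'$ times a standard Gaussian under $\hQ$. So
\[
 \log\frac{d\hH_{h,n}}{d\hQ}=nd\log(1+\e')-\tfrac12\big(1-(1+\e')^{-2}\big)|z|^2 .
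\]
By the tail bounds for the $\chi^2$ distribution, the event
\[
 A:=\Big\{\big||z|^2-nd\big|\le C\big(\e n+\sqrt{n\La}+\La\big)\Big\}
\]
has probability at least $1-\e^2/2$ under both laws. On $A$, the log-density is at most $C(\e^2n+\e\sqrt{n\La}+\e\La)$ in absolute value. This is at most $C\e\La\sqrt n$, and it is at most $1/5$ if $c_0$ and $\e_0$ are small. Splitting both expectations over $A$ and $A^c$ proves the claim. \qed

\end{document}
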